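\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\add}{\mathrm{add}}
\newcommand{\del}{\mathrm{del}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cat}{\mathrm{Cat}}

\begin{document}

\title{Exact Quantification of De-anonymization Risks\\ under Arbitrary Anonymization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social graph that stays close to the original data can often be de-anonymized. Lee, Liu, Ji, Mittal and Lee gave sufficient conditions on utility under which the true mapping fits an auxiliary graph at least as well as any fixed wrong mapping. Their theorem, like the sharp graph matching thresholds proved later, assumes that the publisher perturbs edges independently.

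In this paper the publisher may use any mechanism. For independent edges with arbitrary probabilities and average degree $\omega(\log N)$, we determine the optimal trade-off between utility and the fraction of users re-identified, up to vanishing error. A majority vote among relabelings of the graph is an optimal defense. One attack, which does not know the mechanism, attains the matching bound, and a fixed level of noise in an informative auxiliary graph does not affect the answer. If all edge probabilities are at most $1/3$, the trade-off is a densest-subgraph profile, and the constant $1/3$ is sharp. For Erd\H{o}s--R\'enyi graphs of any density it is a polygon given by Catalan numbers. We also find the sharp number of arbitrary edits per user below which every user is re-identified.
\end{abstract}

\section{INTRODUCTION}

Friendships, contacts and movements are often shared as graphs from which the names have been removed. An adversary who holds a second, labeled graph on the same people can restore many names from the structure alone \cite{BDK,NS}. Publishers therefore edit the graph before release, and each edit makes the data less useful.

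Lee et al.\ \cite{Lee} asked which levels of utility allow de-anonymization. In their model the underlying graph has arbitrary edge probabilities, and the anonymized and auxiliary graphs come from it by independent insertions and deletions. Their main theorem gives four linear inequalities in the two utilities. When these hold, the true mapping has, with probability tending to one, no larger Difference of Common Neighbors (DCN) than any one fixed wrong mapping.

That theorem leaves three gaps. It compares two mappings, whereas an attack must choose among $N!$. It has no converse. Most importantly, it covers a single family of mechanisms. A publisher who coordinates the edits can do far better than one who scatters them. In a random graph of density $1/2$, for instance, flipping a random quarter of the pairs protects nobody. We show that a well-chosen quarter lowers the accuracy of every attack to $1/3$, and that no mechanism of the same utility lowers it further. Our contributions are as follows.

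\begin{itemize}
\item We determine the optimal accuracy at each utility level, over all anonymizers and all attacks, with the graph model and utility metric of \cite{Lee} (Theorem~\ref{thm:main}). The bounds are non-asymptotic and assume no structure in the edge probabilities.
\item We evaluate this trade-off explicitly for all edge probabilities bounded by $1/3$, and for Erd\H{o}s--R\'enyi (ER) graphs of every density (Theorem~\ref{thm:closed}).
\item If the number of edits is limited in each release rather than on average, we show that minimizing the DCN is an optimal attack on sparse graphs (Theorem~\ref{thm:hard}).
\item If the edits are limited at each user, we give the sharp limit for perfect de-anonymization (Theorem~\ref{thm:exact}). For fixed parameters, a special case of this theorem gives the conclusion of \cite{Lee} on a larger utility region and for all wrong mappings simultaneously.
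\end{itemize}

\section{RELATED WORK}

\subsection{Anonymization Techniques}
Hay et al.\ \cite{Hay} delete and insert random edges. Liu and Terzi \cite{LT} make each degree occur $k$ times, and Zou et al.\ \cite{Zou} edit the graph until each node has $k-1$ automorphic images. Our majority anonymizer is a relative of this last method. Wu, Bi and Li \cite{WBL} redraw the graph from a perturbed latent space model and evaluate its privacy against specific attacks. None of these works determines the best privacy available at a given utility.

\subsection{De-anonymization Techniques}
Structural attacks began with \cite{BDK,NS}. Seedless polynomial-time attacks with proofs are now known for correlated ER graphs \cite{MWXY} and for inhomogeneous graphs \cite{DFW}. These guarantees concern independent noise. Like \cite{Lee}, we place no limit on running time.

\subsection{Theoretical Work for De-anonymization}
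Following Pedarsani and Grossglauser \cite{PG}, the exact recovery threshold for correlated ER graphs was found in \cite{CK,WXY}, and partial recovery was analyzed in \cite{WXY,DD,Du}. Inhomogeneous graphs were treated by Lyzinski and Sussman \cite{LS}, Arroyo et al.\ \cite{Arroyo}, R\'acz and Sridhar \cite{RS}, and Vassaux \cite{Vas}. Dense subgraphs govern the recoverable set in \cite{DD,Du,Vas}, in a regime where the intersection graph has bounded average degree. Vassaux's sufficient condition applies to any pair of graphs, but the sharpness results in all these papers are for independent noise.

The closest work with adversarial changes is by Ameen and Hajek \cite{AH}. They let an adversary rewire a set of nodes in one of two correlated ER graphs, and give sufficient conditions for the DCN minimizer to match a fraction $x$ of the nodes. For constant density $p$ and no subsampling, their Theorem~11 allows the corrupted nodes to touch a fraction $p(1-p)(1-x^2)/2$ of all pairs. Theorem~\ref{thm:hard} doubles this allowance and lets the edits fall anywhere. Their adversary may also see the noise in the second graph, which our publisher does not. We know of no earlier matching bounds over all mechanisms of a given utility.

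Our proofs borrow several ideas. Replacing a mixed strategy by a small sample is from \cite{Alt,LY}. Writing a distribution as a mixture of uniform ones is familiar from bounds between entropy and error probability \cite{FM}. The level-set rounding is Charikar's \cite{Cha}. Theorems~\ref{thm:hard} and~\ref{thm:exact} use the fact that a random graph is far from its own relabelings, which goes back to \cite{ER,KSV,OWWZ}.

\section{SYSTEM MODEL}

Let $V$ be a set of $N\ge3$ users and put $Q=\binom N2$. The letters $e,f$ denote unordered pairs. The underlying graph $G$ has independent edge indicators $A(e)$ with arbitrary means $p_e$. As in \cite{Lee}, write
\[
l=\min_e p_e,\qquad h=\max_e p_e,\qquad P_T=\sum_e p_e>0,\qquad R=P_T/Q .
\]
We also put $v_e=p_e(1-p_e)$ and $\underline R=\min\{R,1-R\}$. Logarithms are natural.

The auxiliary graph $G_u$ has node set $V$ and indicators $A_u(e)$. It is obtained from $G$ by deleting each edge with probability $p_u^{\del}$ and inserting each non-edge with probability $p_u^{\add}$, all independently. We assume
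\[
\gamma_u:=1-p_u^{\add}-p_u^{\del}>0 .
\]
(If $\gamma_u<0$, complement $G_u$. If $\gamma_u=0$, then $G_u$ is independent of $G$.) The utility of $G_u$ is $U_u=1-Rp_u^{\del}-(1-R)p_u^{\add}$, so
\begin{equation}\label{eq:gamma}
\underline R\,(1-\gamma_u)\le 1-U_u .
\end{equation}

Let $V_a$ be a copy of $V$, whose elements we call pseudonyms. A \emph{mapping} is a bijection $\sigma:V_a\to V$. An \emph{anonymizer} is any randomized procedure that reads $G$ and produces a graph $G_a$ on $V_a$, with indicators $A_a(e)$, together with a secret true mapping $\sigma_0$. It may know all parameters and the attack. Our only assumption is that $(G_a,\sigma_0)$ and $G_u$ are conditionally independent given $G$. This holds automatically if $G_u=G$.

For a mapping $\sigma$ put
\[
D_\sigma=\#\{e:A_a(e)\ne A(\sigma e)\},\qquad
\Phi_\sigma=\#\{e:A_a(e)\ne A_u(\sigma e)\}.
\]
Thus $D_{\sigma_0}$ is the number of edits, and $\Phi_\sigma$ is half the DCN of \cite{Lee}. The local neighborhood utility of \cite{Lee} is
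\[
U_a=1-\E D_{\sigma_0}/Q .
\]

\subsection{Attack Model}
An attack sees $G_a$ and $G_u$, has no seeds, and guesses a user for each pseudonym. It may be randomized, and its guesses need not be distinct. Its \emph{accuracy} is the fraction of pseudonyms $a$ for which it guesses $\sigma_0(a)$.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

Our error terms are expressed through
\begin{equation}\label{eq:eps}
\varepsilon=\left(\frac{(1-p_u^{\del})\,N\log N}{\gamma_u^2\,P_T}\right)^{1/4}.
\end{equation}
If $\gamma_u$ is bounded away from zero, then $\varepsilon\to0$ exactly when the expected average degree is $\omega(\log N)$. All proofs are in the Appendix.

\subsection{Relation Between Utility and Optimal Accuracy}

We begin with a family of defenses.

\begin{definition}\label{def:maj}
Let $\mu$ be a probability distribution on mappings. Put $\mu_{ai}=\mu\{\sigma:\sigma(a)=i\}$ and $m_e=\sum_\sigma\mu(\sigma)A(\sigma e)$. The \emph{majority anonymizer} for $\mu$ releases $A_a(e)=\one\{m_e>1/2\}$ and draws $\sigma_0$ from $\mu$, independently of $G$. Its \emph{exposure} and \emph{cost} are
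\[
\Lambda(\mu)=\frac1N\sum_a\max_i\mu_{ai},\qquad
\Delta(\mu)=\frac1Q\sum_e\E\min\{m_e,1-m_e\}.
\]
For $\delta\ge0$ define
\begin{equation}\label{eq:alpha}
\alpha(\delta)=\min\{\E\Lambda(\mu):\ \E\Delta(\mu)\le\delta\},
\end{equation}
where $\mu$ is now random, takes finitely many values, and is independent of $G$.
\end{definition}

The points $(\Delta(\mu),\Lambda(\mu))$ form a compact subset of the plane that contains $(0,1)$. So the minimum is attained, and $\alpha$ is convex and non-increasing. It depends only on the $p_e$.

An anonymizer could mislead the DCN minimizer by arranging that a wrong mapping fits slightly better than the true one. The next attack hedges among all mappings that fit well.

\begin{definition}\label{def:attack}
The \emph{balanced DCN attack} with parameter $\beta\ge0$ finds a row-stochastic matrix $x=(x_{ai})$ that maximizes
\[
\min_\sigma\Big[\frac1N\sum_a x_{a\sigma(a)}+\beta\,\Phi_\sigma\Big].
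\]
It then guesses user $i$ for pseudonym $a$ with probability $x_{ai}$.
\end{definition}

\begin{theorem}\label{thm:main}
For all edge probabilities $(p_e)$ and every $\delta\ge0$, the following hold.
\begin{enumerate}
\item[(a)] Some mixture of majority anonymizers has $U_a\ge1-\delta$ and holds every attack to expected accuracy at most $\alpha(\delta)$, even if the attack is given $G$.
\item[(b)] There is a $\beta$, depending only on $(p_e)$, $\delta$, $p_u^{\add}$ and $p_u^{\del}$, for which the balanced DCN attack has expected accuracy at least
\[
\alpha(\delta+8\varepsilon R)-\varepsilon
\]
against every anonymizer with $U_a\ge1-\delta$.
\end{enumerate}
\end{theorem}

By convexity the two bounds differ by at most $\varepsilon(1+8R/\delta)$. They therefore agree in the limit whenever $\varepsilon\to0$ and the edits amount to at least a fixed fraction of the edges. In particular, the publisher gains asymptotically nothing by adapting the relabelings to the realized graph, and the auxiliary noise affects only the error term.

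\subsection{Relation Between Edge Probabilities and Optimal Accuracy}

We next solve the minimization in Eq.~\eqref{eq:alpha}. Two defenses appear in the answer. The first keeps only the edges inside a set $S$ of users. It leads to the profile
\[
\psi(\delta)=\min\Big\{\frac{\E|S|}{N}:\ S\subseteq V\text{ random},\ \E\sum_{e\not\subseteq S}p_e\le\delta Q\Big\},
\]
which is determined by the largest weight $\sum_{e\subseteq S}p_e$ of a set of each size.

The second takes a majority among $k$ relabelings. With $\Cat_j=\frac1{j+1}\binom{2j}{j}$, put
\[
g_k(p)=\sum_{j=1}^{\lfloor k/2\rfloor}\Cat_{j-1}\,\big(p(1-p)\big)^j,\qquad g_\infty(p)=\min\{p,1-p\},
\]
\[
F_p(\delta)=\min\big\{\E[1/k]:\ k\in\{1,3,5,\dots,\infty\}\text{ random},\ \E g_k(p)\le\delta\big\}.
\]
The graph of $F_p$ is the lower convex envelope of the points $(g_k(p),1/k)$, continued by zero.

\begin{theorem}\label{thm:closed}
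\leavevmode
\begin{enumerate}
\item[(a)] If $h\le1/3$, then
\[
\psi\big(\delta+R\sqrt{N/P_T}\big)\le\alpha(\delta)\le\psi(\delta)+1/N .
\]
\item[(b)] Let $\kappa=\min\{l,1-h\}$. Then $\alpha(\delta)\ge F_\kappa(\delta)-(N-1)^{-1/2}$. If all $p_e$ are equal, then also $\alpha(\delta)\le F_\kappa(\delta)+3/N$.
\end{enumerate}
\end{theorem}

Part (a) covers block models, power-law models and geometric models alike, as long as no edge probability exceeds $1/3$. If all expected degrees are equal, then $\psi(\delta)=(1-\delta/R)_+$. Indeed, in that case $\sum_{e\subseteq S}p_e\le P_T|S|/N$, with equality for $S=\emptyset$ and $S=V$.

The constant $1/3$ cannot be raised. For an ER graph with $1/3<p\le1/2$ and $\delta=p(1-p)=g_3(p)$, we have $F_p(\delta)\le1/3<p=\psi(\delta)$.

\subsection{Relation Between Realized Distortion and the DCN Attack}

The utility $U_a$ is an expectation, so an optimal anonymizer may edit some releases heavily and others lightly. The next theorem applies to each release separately.

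\begin{theorem}\label{thm:hard}
Suppose $N\to\infty$ and $\varepsilon\to0$.
\begin{enumerate}
\item[(a)] For every anonymizer, with probability $1-o(1)$, each minimizer of $\Phi_\sigma$ correctly identifies a set $S$ of users with
\[
\sum_{e\not\subseteq S}p_e(1-p_e)\le D_{\sigma_0}+O(\varepsilon^2P_T).
\]
\item[(b)] For every $S\subseteq V$, some anonymizer holds all attacks to expected accuracy at most $(|S|+1)/N$ and, with probability $1-o(1)$, satisfies
\[
D_{\sigma_0}\le\sum_{e\not\subseteq S}p_e+\varepsilon^2P_T .
\]
\end{enumerate}
\end{theorem}

If $h\to0$, the two sums differ by $o(P_T)$. Under a limit $D_{\sigma_0}\le\delta Q$, the optimal accuracy is then the least $|S|/N$ with $\sum_{e\not\subseteq S}p_e\le\delta Q$, up to $o(1)$ in accuracy and $o(P_T)$ in the limit. The attack proposed in \cite{Lee} attains it without knowing any parameter.

\subsection{Relation Between Per-User Utility and Perfect De-anonymization}

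A limit on the total number of edits lets the publisher spend them all on a few users. To re-identify everyone, we need a limit at each user.

\begin{definition}
An anonymizer \emph{with budgets} $(b_i)$ first turns $G$ into a graph $G'$ on $V$ by arbitrary edits, of which at most $b_i$ involve user $i$. It then inserts and deletes edges independently with probabilities $p_a^{\add}$ and $p_a^{\del}$, which may be zero. Finally it relabels the nodes. We assume $\gamma_a:=1-p_a^{\add}-p_a^{\del}>0$.
\end{definition}

The anonymizers of \cite{Lee} have all $b_i=0$. Put
\[
d_i=\sum_{e\ni i}p_e,\qquad s_i=\sum_{e\ni i}v_e,\qquad
B=\max_i\frac{d_i+Np_a^{\add}+Np_u^{\add}}{s_i}\ge1 ,
\]
where we assume that every $s_i$ is positive.

\begin{theorem}\label{thm:exact}
Let $0<\eta<1/2$ and suppose that
\begin{equation}\label{eq:cond}
\eta^2\gamma_a^2\gamma_u^2\,\min_i s_i\ge10^4B\log N .
\end{equation}
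\begin{enumerate}
\item[(a)] If $b_i\le(1/2-\eta)s_i$ for all $i$, then with probability $1-O(1/N)$ we have $\Phi_\sigma>\Phi_{\sigma_0}$ for all $\sigma\ne\sigma_0$ simultaneously.
\item[(b)] If $b_i\le(1-\eta)s_i$ for all $i$, then an attack that knows the $s_i$ and the four noise probabilities outputs $\sigma_0$ with probability $1-O(1/N)$.
\item[(c)] Suppose two users $i,j$ have the same edge probabilities to all other users. Then some anonymizer with $b_i=b_j=(1+\eta)s_i$, and budget $1$ elsewhere, allows no attack to output $\sigma_0$ with probability above $1/2+O(1/N)$.
\end{enumerate}
\end{theorem}

To compare with Theorem~1 of \cite{Lee}, fix $l,h,R,U_a,U_u$ and let $N$ grow. Its first two conditions can be written as
\[
(1-U_u)+2l(1-U_a)<Rl,\qquad (1-U_u)+2(1-h)(1-U_a)<(1-h)(1-R).
\]
They force $l>0$, $h<1$, $1-U_a<\underline R/2$ and $1-U_u<\underline R^2$. Given $l>0$ and $h<1$, Eq.~\eqref{eq:gamma} and its analogue for $G_a$ show that Eq.~\eqref{eq:cond} holds for large $N$, with $b_i=0$, as soon as
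\[
1-U_a<\underline R\qquad\text{and}\qquad 1-U_u<\underline R .
\]
Neither inequality can be relaxed. At utility $1-\underline R$ the graph may be empty or complete, and then $\Phi_\sigma$ is constant. Guarantees of this type for $b_i=0$ are known in related models \cite{LS,Arroyo,RS}. The new content of Theorem~\ref{thm:exact} is the arbitrary edits and their sharp limit $s_i$.

\section{PRACTICAL PRIVACY AND UTILITY TRADE-OFF}

Lee et al.\ measure a perturbation by its \emph{noise}: that fraction of the edges is deleted and the same number is inserted, so $\delta=2R\cdot\mathit{noise}$. Their analysis covers random edits with $\mathit{noise}<0.25$. Table~\ref{tab} shows the best that a publisher can do with the same number of edits, chosen freely, in a sparse ER graph. A positive fraction of the users remains exposed for every fixed $\mathit{noise}<0.5$. At $0.5$ the publisher can afford to delete the whole graph.

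\begin{table}[ht]
\centering
\caption{Limiting optimal accuracy for ER graphs with $R\to0$ and $\varepsilon\to0$.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Limit on edits & Formula & $\mathit{noise}=0.05$ & $0.15$ & $0.25$ & $0.40$\\ \hline
On average & $1-\delta/R$ & 0.90 & 0.70 & 0.50 & 0.20\\ \hline
In each release & $\sqrt{1-\delta/R}$ & 0.95 & 0.84 & 0.71 & 0.45\\ \hline
\end{tabular}
\end{table}

For density $1/2$, every odd $k$ gives a corner of $F_{1/2}$. To see this, pass from $k=2j-1$ to $k=2j+1$. The cost per unit decrease in $1/k$ is $\Cat_{j-1}4^{-j}(4j^2-1)/2$, and consecutive values of this quantity have ratio $(2j+3)/(2j+2)>1$. So the limiting optimal accuracy is the polygon through
\[
(U_a,\text{accuracy})=(1,1),\ \Big(\frac34,\frac13\Big),\ \Big(\frac{11}{16},\frac15\Big),\ \Big(\frac{21}{32},\frac17\Big),\ \dots\ \longrightarrow\Big(\frac12,0\Big).
\]
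Independent noise, by contrast, leaves every user exposed for each fixed $U_a>1/2$.

\section{DISCUSSION}

\noindent{\bf The utility metric matters.} Lee et al.\ also consider the global utility $1-\|T_a^w-T^w\|_1/(2N)$, where $T$ and $T_a$ are random walk transition matrices and the norm is entrywise. For $w\ge2$, no fixed level of it below one guarantees de-anonymization under arbitrary mechanisms. Take an ER graph of fixed density in $(0,1)$ and release an independent sample, randomly relabeled. Every attack then has expected accuracy $1/N$. Degrees and codegrees concentrate, so with probability $1-o(1)$ every row of $T^2$ and of $T_a^2$ is within $o(1)$ of uniform in $\ell_1$. Rows of higher powers are averages of these rows, so the global utility tends to one.

\medskip
\noindent{\bf Limits of the results.} Our attacks take exponential time, and the constants in the error terms are too large to certify a dataset of ordinary size. Some bound on $\varepsilon$ is needed: by \cite[Theorem~2]{WXY}, there are cases with $\varepsilon$ of constant order in which even an unedited graph cannot be partially matched. We do not claim that $\varepsilon\to0$ is necessary in very sparse graphs. For unequal edge probabilities above $1/3$, Theorem~\ref{thm:main} still applies, but we have no general closed form for $\alpha$.

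\section{CONCLUSION}

We have replaced sufficient utility conditions for one noise model by the optimal trade-off over all anonymizers. Majority votes among relabelings are optimal defenses, and a balanced form of DCN minimization is an optimal attack. It remains open to attain this trade-off in polynomial time and to determine it for average degree $O(\log N)$.

\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following standard form of Bernstein's inequality.

\begin{lemma}\label{lem:conc}
Let $H$ be a function of independent Bernoulli variables whose means sum to at most $q$. Suppose that flipping one variable changes $H$ by at most $c$. Then for $t>0$,
\[
\Pr\big(H-\E H>c(\sqrt{2qt}+t/3)\big)\le e^{-t}.
\]
If each of $H_1,\dots,H_J$ satisfies these hypotheses, then, whatever their joint law,
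\[
\E\max_j(H_j-\E H_j)\le c\big(\sqrt{2q\log J}+(\log J)/3\big).
\]
\end{lemma}

\begin{proof}
Take $c=1$ and reveal the variables $\xi_1,\xi_2,\dots$ in order. The martingale increments of $H$ are $c_j(\xi_j-\E\xi_j)$, where $c_j\in[-1,1]$ depends only on earlier variables. Each has absolute value at most $1$ and conditional variance at most $\E\xi_j$. Hence for $0<\theta<3$,
\[
\log\E e^{\theta(H-\E H)}\le q(e^\theta-1-\theta)\le\frac{q\theta^2}{2(1-\theta/3)} .
\]
The two claims are the tail and maximal inequalities for variables with this bound \cite[Sections~2.4 and~2.5]{BLM}.
\end{proof}

\paragraph{Part (a).}
Draw $\mu$ from a minimizer in Eq.~\eqref{eq:alpha} and run its majority anonymizer. Given $G$ and $\mu$, the event $A_a(e)\ne A(\sigma_0e)$ has probability $\min\{m_e,1-m_e\}$. So $1-U_a=\E\Delta(\mu)\le\delta$. Given $\mu$, $G$, $G_u$ and $G_a$, the mapping $\sigma_0$ still has law $\mu$. Any guess for $a$ is therefore correct with conditional probability at most $\max_i\mu_{ai}$. The expected accuracy is at most $\E\Lambda(\mu)=\alpha(\delta)$.

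\paragraph{Part (b).}
We may assume $\varepsilon<1$. Put $\delta'=\delta+8\varepsilon R>0$, and let $-\lambda\le0$ be a subgradient of $\alpha$ at $\delta'$. Since $\Lambda(\mu)\ge\alpha(\Delta(\mu))$,
\begin{equation}\label{eq:support}
\Lambda(\mu)+\lambda\Delta(\mu)\ge\alpha(\delta')+\lambda\delta'\qquad\text{for every }\mu .
\end{equation}
We choose $\beta=\lambda/(\gamma_uQ)$.

The uniform distribution has cost at most $R$ and the least possible exposure $1/N$. So $\alpha$ is constant on $[R,\infty)$, and $\lambda=0$ if $\delta\ge R$. The error estimated in Step~1 will be multiplied by $\lambda$, so in that estimate we may assume $\delta<R$. Because $\gamma_u\le1-p_u^{\del}$, Eq.~\eqref{eq:eps} gives
\begin{equation}\label{eq:scales}
\sqrt{(1-p_u^{\del})P_TN\log N}=\gamma_u\varepsilon^2P_T,\qquad N\log N\le\gamma_u\varepsilon^4P_T .
\end{equation}

\emph{Step 1: the DCN tracks the distance to $G$.} Let $E_a$ be the edge set of $G_a$. We have $\E[A_u(f)\mid G]=p_u^{\add}+\gamma_uA(f)$. Put
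\[
Z_\sigma=\sum_{e\in E_a}\big(A_u(\sigma e)-p_u^{\add}-\gamma_uA(\sigma e)\big).
\]
Up to terms that do not depend on $\sigma$, $\Phi_\sigma$ equals $-2\sum_{e\in E_a}A_u(\sigma e)$ and $D_\sigma$ equals $-2\sum_{e\in E_a}A(\sigma e)$. Therefore
\begin{equation}\label{eq:track}
\Phi_\sigma-\Phi_{\sigma_0}=\gamma_u(D_\sigma-D_{\sigma_0})-2(Z_\sigma-Z_{\sigma_0}).
\end{equation}
Given $(G,G_a,\sigma_0)$, each $Z_\sigma$ is a centered sum of $|E_a|$ independent Bernoulli variables with means at most $1-p_u^{\del}$. In particular $\E Z_{\sigma_0}=0$. Also $\E|E_a|\le P_T+\delta Q\le2P_T$. Lemma~\ref{lem:conc} with $J=N!$, Jensen's inequality and Eq.~\eqref{eq:scales} give
\begin{equation}\label{eq:Z}
\E\max_\sigma Z_\sigma\le\sqrt{4(1-p_u^{\del})P_TN\log N}+\tfrac13N\log N\le\tfrac73\gamma_u\varepsilon P_T .
\end{equation}

\emph{Step 2: adapting $\mu$ to $G$ gains little.} Let $\Delta_G(\mu)=Q^{-1}\sum_e\min\{m_e,1-m_e\}$, so that $\E\Delta_G(\mu)=\Delta(\mu)$ for each fixed $\mu$. Let $K=\lceil\varepsilon^{-2}\rceil\le2\varepsilon^{-2}$, and let $\mathcal M$ be the set of empirical distributions of $K$ mappings. Then $\log|\mathcal M|\le KN\log N\le2\varepsilon^2P_T$.

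Fix $G$ and any $\mu$, and let $\nu\in\mathcal M$ be the empirical distribution of $K$ independent samples from $\mu$. Since $\Delta_G$ is concave, the mean of $\Delta_G(\nu)$ is at most $\Delta_G(\mu)$. For each $a$, the mean of $\sum_i(\nu_{ai}-\mu_{ai})^2$ is at most $1/K$. So the mean of $\Lambda(\nu)$ is at most $\Lambda(\mu)+\varepsilon$. With Eq.~\eqref{eq:support}, we conclude that for every $G$,
\begin{align}
\min_\mu\,[\Lambda(\mu)+\lambda\Delta_G(\mu)]
&\ge\min_{\nu\in\mathcal M}[\Lambda(\nu)+\lambda\Delta_G(\nu)]-\varepsilon\notag\\
&\ge\alpha(\delta')+\lambda\delta'-\varepsilon-\lambda\max_{\nu\in\mathcal M}[\Delta(\nu)-\Delta_G(\nu)].\label{eq:net}
\end{align}
For fixed $\nu$, flipping $A(f)$ changes $Q\Delta_G(\nu)$ by at most $\sum_e\nu\{\sigma:\sigma e=f\}=1$. Lemma~\ref{lem:conc} with $q=P_T$ now gives
\begin{equation}\label{eq:netdev}
\E\max_{\nu\in\mathcal M}[\Delta(\nu)-\Delta_G(\nu)]\le\frac{2\varepsilon P_T+\frac23\varepsilon^2P_T}{Q}\le\tfrac83\varepsilon R .
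\end{equation}

\emph{Step 3: minimax.} Fix the data. By the minimax theorem, the optimal value in Definition~\ref{def:attack} equals
\[
\min_\mu\max_x\Big[\frac1N\sum_{a,i}x_{ai}\mu_{ai}+\beta\sum_\sigma\mu(\sigma)\Phi_\sigma\Big]
=\min_\mu\Big[\Lambda(\mu)+\beta\sum_\sigma\mu(\sigma)\Phi_\sigma\Big].
\]
For the optimal $x$, the bracket in Definition~\ref{def:attack} is at least this value at $\sigma=\sigma_0$. Moreover, for every $\mu$,
\[
\sum_\sigma\mu(\sigma)D_\sigma=\sum_e|A_a(e)-m_e|\ge Q\Delta_G(\mu).
\]
By Eq.~\eqref{eq:track} and the choice of $\beta$, it follows that
\[
\frac1N\sum_ax_{a\sigma_0(a)}\ge\min_\mu[\Lambda(\mu)+\lambda\Delta_G(\mu)]-\frac{\lambda D_{\sigma_0}}Q-\frac{2\lambda}{\gamma_uQ}\Big(\max_\sigma Z_\sigma-Z_{\sigma_0}\Big).
\]
The expectation of the left side is the expected accuracy. By Eqs.~\eqref{eq:Z}--\eqref{eq:netdev} it is at least
\[
\alpha(\delta')-\varepsilon+\lambda\big(\delta'-\delta-\tfrac83\varepsilon R-\tfrac{14}3\varepsilon R\big)\ge\alpha(\delta')-\varepsilon .
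\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:closed}}

Write $\varphi(x)=\min\{x,1-x\}=x-(2x-1)_+$. The identity in the next lemma is classical, and we prove it for completeness.

\begin{lemma}\label{lem:cat}
If $Y_k$ is binomial with parameters $k$ and $p$, then $\E\varphi(Y_k/k)=g_k(p)$. As $k$ grows, $g_k(p)$ is non-decreasing and tends to $g_\infty(p)$. Moreover, $g_k(1/3)\ge\frac13(1-1/k)$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Realize the $Y_k$ as partial sums of one Bernoulli sequence. Given $Y_{k+1}=j$, the variable $Y_k/k$ lies in $\{(j-1)/k,\,j/k\}$ and has mean $j/(k+1)$. The function $\varphi$ is affine between these two points unless $k=2j-1$. In that case its value at both points is $\frac12-\frac1{2(2j-1)}$, and its value at the mean is $\frac12$. So $\E\varphi(Y_k/k)$ does not change when $k$ goes from even to odd. When $k$ goes from $2j-1$ to $2j$, it increases by
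\[
\frac1{2(2j-1)}\binom{2j}{j}\big(p(1-p)\big)^j=\Cat_{j-1}\big(p(1-p)\big)^j .
\]
It is $0$ at $k=1$, and it tends to $\varphi(p)$ by the law of large numbers.

For the last claim, put $x_j=\Cat_{j-1}(2/9)^j$ and $y_j=\frac13\big(\frac1{2j-1}-\frac1{2j+1}\big)$ for $j\ge1$. Both series sum to $1/3$, and $x_1=y_1$. Also
\[
\frac{x_{j+1}/y_{j+1}}{x_j/y_j}=\frac{4(2j+3)}{9(j+1)},
\]
which is at least $1$ for $j\le3$ and less than $1$ afterwards. So $x_j-y_j$ is non-negative on an initial segment and negative beyond it. As the totals agree, every partial sum of $(x_j)$ is at least the corresponding partial sum of $(y_j)$. Hence
\[
g_k(1/3)\ge\frac13\Big(1-\frac1{2\lfloor k/2\rfloor+1}\Big)\ge\frac13\Big(1-\frac1k\Big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vote}
Let $m=\sum_tw_t\xi_t$ be a finite sum, where the $\xi_t$ are independent Bernoulli variables with means $p_t$. Suppose the weights $w_t\ge0$ sum to $1$ and have maximum $\tau$.
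\begin{enumerate}
\item[(i)] If all $p_t\in[\kappa,1-\kappa]$, there is a distribution $(\theta_k)$ on the positive integers with $\sum_k\theta_k/k=\tau$ and $\E\varphi(m)\ge\sum_k\theta_kg_k(\kappa)$.
\item[(ii)] If all $p_t\le1/3$, then $\E\varphi(m)\ge(1-\tau)\E m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sort the weights in decreasing order, append a zero, and put $\theta_k=k(w_k-w_{k+1})$. Then $\sum_k\theta_k=1$ and $\sum_k\theta_k/k=\tau$. Also $m=\sum_k\theta_k\bar\xi_k$, where $\bar\xi_k$ is the average of $\xi_1,\dots,\xi_k$. By concavity, $\E\varphi(m)\ge\sum_k\theta_k\E\varphi(\bar\xi_k)$.

Hoeffding \cite{Hoe} proved that, among sums of $k$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. With Lemma~\ref{lem:cat} this gives $\E\varphi(\bar\xi_k)\ge g_k(\E\bar\xi_k)$. The latter is at least $g_k(\kappa)$, since $g_k(p)$ is non-decreasing in $p(1-p)$.

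(ii) The claim is equivalent to $\E(2m-1)_+\le\tau\E m$. Both sides are affine in each $p_t$ separately, so we may assume that every $p_t$ is $0$ or $1/3$. Let $W$ be the total weight of the indices with $p_t=1/3$. The case $W=0$ is trivial. Otherwise $m=Wm'$ almost surely, where $m'$ is a weighted average of independent Bernoulli variables of mean $1/3$, with largest weight $\tau'\le\tau/W$. Part (i) and Lemma~\ref{lem:cat} give $\E\varphi(m')\ge(1-\tau')/3$, that is, $\E(2m'-1)_+\le\tau'/3$. For $x\in[0,1]$,
\[
W^2(2x-1)-(2Wx-1)=(1-W)(1+W-2Wx)\ge0 .
\]
Therefore $\E(2m-1)_+\le W^2\,\E(2m'-1)_+\le\tau W/3=\tau\E m$.
\end{proof}

We apply Lemma~\ref{lem:vote} to each pair of pseudonyms. Fix $\mu$ and put $\tau_a=\max_i\mu_{ai}$. For $e=\{a,b\}$ we have $m_e=\sum_fw_{ef}A(f)$, where $w_{ef}=\mu\{\sigma:\sigma e=f\}$. Put $\tau_e=\max_fw_{ef}$ and $\bar p_e=\E m_e$. Note that $\sum_e\bar p_e=P_T$.

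For $f=\{i,j\}$, the weight $w_{ef}$ is the sum of the probabilities that $(\sigma(a),\sigma(b))$ equals $(i,j)$ and that it equals $(j,i)$. The larger of these is at most $\min\{\tau_a,\tau_b\}$, and the smaller is at most $\min\{\mu_{ai},\mu_{bi}\}$. Thus
\begin{equation}\label{eq:pair}
\tau_e\le\min\{\tau_a,\tau_b\}+r_e,\qquad r_e:=\max_i\min\{\mu_{ai},\mu_{bi}\}.
\end{equation}
Since the matrix $(\mu_{ai})$ is doubly stochastic,
\begin{equation}\label{eq:r}
\sum_er_e^2\le\sum_{\{a,b\}}\sum_i\mu_{ai}\mu_{bi}\le\frac12\sum_i\Big(\sum_a\mu_{ai}\Big)^2=\frac N2 .
\end{equation}

\paragraph{Part (a).}
By Eq.~\eqref{eq:r} and Cauchy--Schwarz, $\sum_er_e\bar p_e\le\sqrt{NP_T}$. Lemma~\ref{lem:vote}(ii) and Eq.~\eqref{eq:pair} then give
\[
Q\Delta(\mu)\ge P_T-\sum_{e=\{a,b\}}\min\{\tau_a,\tau_b\}\,\bar p_e-\sqrt{NP_T}.
\]
Draw $\sigma$ from $\mu$ and, independently, $z$ uniformly from $[0,1]$. Let $S=\{\sigma(a):\tau_a>z\}$. Then
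\[
\E|S|=N\Lambda(\mu),\qquad
\E\sum_{f\subseteq S}p_f=\sum_{e=\{a,b\}}\min\{\tau_a,\tau_b\}\,\bar p_e .
\]
Hence $\E\sum_{f\not\subseteq S}p_f\le Q\Delta(\mu)+\sqrt{NP_T}$. Averaging over a minimizer in Eq.~\eqref{eq:alpha} proves the lower bound on $\alpha$.

For the upper bound, identify $V_a$ with $V$. Given $S$, let $\mu$ be uniform on the permutations that fix each element of $S$. Then $\Lambda(\mu)\le(|S|+1)/N$. Pairs inside $S$ have $\varphi(m_e)=0$. The other pairs are permuted among themselves, so $Q\Delta(\mu)\le\sum_{e\not\subseteq S}\bar p_e=\sum_{e\not\subseteq S}p_e$. Now average over an optimal random $S$.

\paragraph{Part (b).}
Draw $\mu$ from a minimizer in Eq.~\eqref{eq:alpha}, then a uniform pair $e$, and then $k$ from the distribution that Lemma~\ref{lem:vote}(i) gives for $m_e$. Then $\E g_k(\kappa)\le\E\Delta(\mu)\le\delta$. Using $\min\{\tau_a,\tau_b\}\le(\tau_a+\tau_b)/2$ with Eqs.~\eqref{eq:pair} and~\eqref{eq:r},
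\[
\E[1/k]=\E\tau_e\le\alpha(\delta)+\sqrt{N/(2Q)}=\alpha(\delta)+(N-1)^{-1/2}.
\]
Replacing an even $k$ by $k+1$ preserves $g_k$ and decreases $1/k$. This proves the lower bound.

Now let all $p_e$ equal $p$, so that $g_k(p)=g_k(\kappa)$. Identify $V_a$ and $V$ with $\mathbb Z_N$. Given $k\le\infty$, put $k'=\min\{k,\lfloor N/2\rfloor\}$ and let $\mu$ be uniform on the shifts by $0,\dots,k'-1$. These shifts send each node to $k'$ distinct nodes and each pair to $k'$ distinct pairs. So $\Lambda(\mu)=1/k'\le1/k+3/N$, and $\Delta(\mu)=g_{k'}(p)\le g_k(p)$ by Lemma~\ref{lem:cat}. Averaging over an optimal random $k$ proves the upper bound.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\begin{lemma}\label{lem:asym}
Let $\rho$ be a permutation of $V$, and let $M$ be the set of users it moves. Let $\omega(e)\in[0,2]$ depend only on $|e\cap M|$ and vanish when $e\cap M=\emptyset$. Then
\[
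\E\sum_e\omega(e)\one\{A(e)\ne A(\rho e)\}\ge2\sum_e\omega(e)v_e-|M|/2 .
\]
The random sum depends only on pairs that meet $M$, and flipping one indicator changes it by at most $4$.
\end{lemma}

\begin{proof}
If $f=\rho e\ne e$, then $\Pr(A(e)\ne A(f))=v_e+v_f+(p_e-p_f)^2\ge v_e+v_f$. The pairs moved by $\rho$ are permuted among themselves, and $\omega(\rho e)=\omega(e)$. So the expectation is at least $2\sum_{e:\rho e\ne e}\omega(e)v_e$. A pair that meets $M$ and is fixed by $\rho$ is a $2$-cycle of $\rho$. There are at most $|M|/2$ such pairs, and each has $2\omega(e)v_e\le1$. Finally, each indicator occurs in at most two terms of the sum.
\end{proof}

\paragraph{Part (a).}
The claim is trivial on the event $D_{\sigma_0}>P_T$. With probability $1-o(1)$, $G$ has at most $2P_T$ edges. So we may restrict attention to the event $|E_a|\le3P_T$. Apply Lemma~\ref{lem:conc} to $\pm Z_\sigma$, conditionally on $(G,G_a,\sigma_0)$, with $t=2N\log N$. A union bound and Eq.~\eqref{eq:scales} give $\max_\sigma|Z_\sigma|=O(\gamma_u\varepsilon^2P_T)$ with probability $1-o(1)$. By Eq.~\eqref{eq:track}, every minimizer $\hat\sigma$ of $\Phi_\sigma$ then has $D_{\hat\sigma}\le D_{\sigma_0}+O(\varepsilon^2P_T)$.

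Next apply Lemmas~\ref{lem:conc} and~\ref{lem:asym} with $\omega(e)=\one\{e\cap M\ne\emptyset\}$ and the same $t$. With probability $1-o(1)$, every permutation $\rho$, with fixed-point set $S$, satisfies
\[
\#\{f:A(f)\ne A(\rho f)\}\ge2\sum_{f\not\subseteq S}v_f-O(\varepsilon^2P_T).
\]
For $\rho=\hat\sigma\sigma_0^{-1}$, the set $S$ consists of the correctly identified users. The left side is then at most $D_{\sigma_0}+D_{\hat\sigma}$ by the triangle inequality, and the claim follows.

\paragraph{Part (b).}
Delete all edges not contained in $S$ and relabel uniformly at random. The number of edits has mean $\sum_{e\not\subseteq S}p_e$ and variance at most $P_T$. Since $\varepsilon^4P_T\to\infty$ by Eq.~\eqref{eq:scales}, Chebyshev's inequality gives the bound on $D_{\sigma_0}$. The users outside $S$ are isolated in $G_a$. Even given $G$, $G_u$, $G_a$ and the pseudonyms of the users in $S$, their assignment to the remaining pseudonyms is uniform. So at most one of them is guessed correctly in expectation.\qed

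\subsection{Proof of Theorem~\ref{thm:exact}}

The events considered in (a) and (b) do not depend on the names of the pseudonyms, so there we take $V_a=V$ and $\sigma_0=\id$. Write $\gamma=\gamma_a\gamma_u$, and let $A'$ denote the edge indicators of $G'$. For $M\subseteq V$ put $s(M)=\sum_{i\in M}s_i$ and $b(M)=\sum_{i\in M}b_i$.

\emph{An unbiased estimate of the edits.} Define
\[
\tilde A_a=\frac{A_a-p_a^{\add}}{\gamma_a},\qquad
\tilde A_u=\frac{A_u-p_u^{\add}}{\gamma_u},\qquad
X_\sigma(e)=\tilde A_a(e)+\tilde A_u(\sigma e)-2\tilde A_a(e)\tilde A_u(\sigma e).
\]
Given $G$ and $G'$, all indicators of $G_a$ and $G_u$ are independent, and $X_\sigma(e)$ has mean $\one\{A'(e)\ne A(\sigma e)\}$. We have $|1-2\tilde A_a|\le2/\gamma_a$ and $|1-2\tilde A_u|\le2/\gamma_u$. So flipping $A_a(e)$ or $A_u(\sigma e)$ changes $X_\sigma(e)$ by at most $2/\gamma$.

For a nonempty set $M$, let $\omega(e)$ be either $\one\{e\cap M\ne\emptyset\}$ or $|e\cap M|$, and put
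\[
X_\sigma^\omega=\sum_e\omega(e)X_\sigma(e),\qquad
D_\sigma^\omega=\sum_e\omega(e)\one\{A'(e)\ne A(\sigma e)\},\qquad
y=\frac{\eta\,s(M)}4 .
\]
For both weights, $D_{\id}^\omega\le b(M)$.

\emph{Concentration.} We claim that, with probability $1-O(1/N)$, the following hold for all nonempty $M$, both weights, and all $\sigma$ whose set of moved users is $M$:
\begin{gather}
|X_{\id}^\omega-D_{\id}^\omega|\le y,\qquad |X_\sigma^\omega-D_\sigma^\omega|\le y,\label{eq:c1}\\
D_\sigma^\omega+D_{\id}^\omega\ge2\sum_e\omega(e)v_e-2y.\label{eq:c2}
\end{gather}
The first inequality does not involve $\sigma$ and is also claimed when $|M|=1$.

Put $t=3|M|\log N$. Eq.~\eqref{eq:cond} gives $t\le3\eta^2\gamma^2s(M)/(10^4B)$, and hence
\begin{equation}\label{eq:dev}
\frac4\gamma\Big(\sqrt{10Bs(M)t}+\frac t3\Big)\le y,\qquad \frac{|M|}2\le y .
\end{equation}
By the Chernoff bound, with probability $1-O(1/N)$ each user $i$ has degree at most $2d_i$ in $G$. Its degree in $G'$ is then at most $3d_i$, because $b_i\le s_i\le d_i$. Condition on such $G$ and $G'$. The sums $X_\sigma^\omega$ and $X_{\id}^\omega$ depend only on indicators of $G_a$ and $G_u$ at pairs that meet $M$. The means of these indicators total at most
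\[
\sum_{i\in M}\big(5d_i+Np_a^{\add}+Np_u^{\add}\big)\le5Bs(M).
\]
Lemma~\ref{lem:conc} with $c=4/\gamma$ and Eq.~\eqref{eq:dev} show that each inequality in Eq.~\eqref{eq:c1} fails with conditional probability at most $2e^{-t}$.

For Eq.~\eqref{eq:c2} we do not condition. By the triangle inequality, its left side is at least $\sum_e\omega(e)\one\{A(e)\ne A(\sigma e)\}$. Apply Lemma~\ref{lem:asym}, then Lemma~\ref{lem:conc} with $c=4$ and $q=Bs(M)$, and then Eq.~\eqref{eq:dev}. This shows that Eq.~\eqref{eq:c2} fails with probability at most $e^{-t}$.

There are at most $N^k$ sets of size $k$, and at most $N^k$ permutations that move exactly $k$ users. Since $e^{-t}=N^{-3k}$ when $|M|=k$, a union bound proves the claim.

\paragraph{Part (a).}
Let $\sigma\ne\id$ move the set $M$, and take $\omega(e)=\one\{e\cap M\ne\emptyset\}$. Then $2\sum_e\omega(e)v_e\ge s(M)$. Up to terms that do not depend on $\sigma$, both $\Phi_\sigma$ and $\gamma\sum_eX_\sigma(e)$ equal $-2\sum_eA_a(e)A_u(\sigma e)$. Pairs disjoint from $M$ contribute equally for $\sigma$ and $\id$. So Eqs.~\eqref{eq:c1} and~\eqref{eq:c2} give
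\[
\frac{\Phi_\sigma-\Phi_{\id}}\gamma=X_\sigma^\omega-X_{\id}^\omega\ge s(M)-2b(M)-4y\ge\eta\,s(M)>0 .
\]

\paragraph{Part (b).}
The attack outputs any mapping $\sigma$ that passes the test
\[
\sum_{e:\ i\in\sigma e}X_\sigma(e)\le s_i\qquad\text{for every user }i,
\]
and an arbitrary mapping if none passes. The identity passes, because Eq.~\eqref{eq:c1} with $M=\{i\}$ bounds its sum by $b_i+\eta s_i/4<s_i$.

Let $\sigma\ne\id$ move the set $M$, and take $\omega(e)=|e\cap M|=|\sigma e\cap M|$. Then $\sum_e\omega(e)v_e=s(M)$. The left sides of the test, summed over $i\in M$, equal $X_\sigma^\omega$, and
\[
X_\sigma^\omega\ge2s(M)-b(M)-3y\ge(1+\eta/4)\,s(M).
\]
So $\sigma$ fails the test at some user in $M$.

\paragraph{Part (c).}
For each other user $k$ adjacent to exactly one of $i$ and $j$, toss a fair coin to choose one of the pairs $\{i,k\}$ and $\{j,k\}$, and flip that pair. Each such $k$ is involved in one edit. The number of edits at $i$ is a sum of independent Bernoulli variables with total mean at most $s_i=s_j$, and the same holds at $j$. By the Chernoff bound, a budget is exceeded with probability at most $2e^{-\eta^2s_i/3}=O(1/N)$. In that case make no edits. Then apply the independent noise and a uniformly random relabeling.

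Unless a budget was exceeded, the transposition $(i\,j)$ is an automorphism of $G'$. Given $G$, $G'$ and $G_u$, the true mappings $\sigma$ and $(i\,j)\sigma$ are then equally likely and induce the same law of $G_a$. No attack outputs the true mapping with conditional probability above $1/2$.\qed

\end{document}
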